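\documentclass{article}

\usepackage{amsfonts,amssymb,amsmath,a4wide,enumerate}

\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\bigo}{\ensuremath{\mathcal{O}}}
\newcommand{\OPT}{{\it opt}}
\newcommand{\CH}{{\it ch}}
\newcommand{\COST}{{\it cost}}
\newcommand{\be}{{\bf e}}
\newcommand{\bj}{{\bf j}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bz}{{\bf z}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent{\bf Proof~}}{\null\hfill $\Box$\par\medskip}

\begin{document}

\title{Complexity of Distributing Bins onto FIFO Conveyors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the bin distribution problem. In a multi-line palletizing system, the
$n$ bins on a main conveyor are distributed onto $k$ buffer conveyors, modeled
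as queues of unbounded length, and are then moved onto pallets. The aim is to
use few stack-up places. Gurski, Rethmann, and Wanke solved the second stage in
polynomial time for every fixed $k$, and asked how an optimal distribution can
be computed.

We show that the problem is NP-complete for every fixed $k\ge2$, already for
three stack-up places. For every fixed $k\ge4$ and $\varepsilon>0$, it is
NP-hard to decide whether one place suffices or more than $n^{1-\varepsilon}$
places are needed. Our main result is that this gap persists in much larger
systems, if $k$ is part of the input. For every constant $C$, it is NP-hard to
distinguish sequences that need one place with $k$ conveyors from sequences that
need more than $n^{1-\varepsilon}$ places with $Ck$ conveyors. Unless NP has
quasi-polynomial algorithms, even $C=2^{(\log n)^{1-\varepsilon}}$ does not help.
In contrast, a polynomial increase removes the whole gap: in time polynomial
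in $n$ and $k$ we compute a solution with $16k^3$ conveyors that uses no more
places than an optimal solution with $k$ conveyors.

\bigskip
\noindent
{\bf Keywords:} stack-up systems; computational complexity; hardness of
approximation; resource augmentation; sorting with queues
\end{abstract}

\section{Introduction}

We consider the control of {\em multi-line palletizing systems}. Bins leave an
order-picking system on one main conveyor, and each of them is destined for a
certain pallet. Every bin is pushed onto one of $k$ buffer conveyors. A robot
takes bins from the front ends of these conveyors and puts them onto their
pallets. A pallet occupies a {\em stack-up place} from its first bin to its
last bin. Thus a controller makes two kinds of decisions. It chooses a buffer
conveyor for every bin, and it chooses the order in which the conveyors are
served.

Gurski, Rethmann, and Wanke \cite{GRW13} analyze the second decision, which they
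call the {\em FIFO stack-up problem}. They prove that the minimum number of
stack-up places for $k$ given sequences is the directed pathwidth of an
associated digraph plus one. Their problem is NP-complete, but it can be solved
in polynomial time if $k$ or the number $p$ of places is fixed. In their
conclusions they point out that a real system also has to make the first
decision, and they ask how to compute a distribution that minimizes the number
of places. This {\em bin distribution problem} is our subject. As in
\cite{GRW13}, the input is known in advance and the length of the buffer
conveyors is not restricted.

Several related problems have been studied. Further algorithms and hardness
results for a given distribution are in \cite{GRR18,GRW15}. For single-line
systems, which have a random access storage instead of queues, the decision
problem is NP-complete but polynomial if either resource is fixed \cite{RW97},
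and a logarithmic approximation of the storage capacity is given in
\cite{RW00}. For $p=1$ our problem asks to sort items into groups with parallel
queues. If the order of the groups is prescribed, the number of queues needed is
the length of a longest decreasing subsequence, see \cite{KMM22,Tar72}. A free
order of the groups occurs in railway shunting \cite{HZ08}. In the train
marshalling problem, for example, the tracks have to be emptied one after the
other. That problem is NP-complete \cite{DHMR00}, but fixed-parameter tractable
in the number of tracks \cite{BFF12}. Distribution conveyors are also the topic
of \cite{GRRW}. We did not have access to its text, and we claim no novelty for
the mere NP-completeness of our problem when $k$ and $p$ belong to the input. We
know of no earlier proof of the following three results.

Let $\OPT_k(\sigma)$ be the minimum number of places for a sequence $\sigma$ of
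$n$ bins and $k$ buffer conveyors, and let $0<\varepsilon<1$ be fixed.
\begin{enumerate}[(1)]
\item If $k$ is part of the input, then for every constant $C$ it is NP-hard to
distinguish $\OPT_k(\sigma)=1$ from $\OPT_{Ck}(\sigma)>n^{1-\varepsilon}$. Unless
NP has quasi-polynomial algorithms, no polynomial-time algorithm does so even
for $C=\lfloor 2^{(\log n)^{1-\varepsilon}}\rfloor$ (Theorem \ref{th-main}).
\item Deciding $\OPT_k(\sigma)\le3$ is NP-complete for every fixed $k\ge2$. For
every fixed $k\ge4$ it is NP-hard to distinguish $\OPT_k(\sigma)=1$ from
$\OPT_k(\sigma)>n^{1-\varepsilon}$ (Theorems \ref{th-four} and \ref{th-two}).
\item A solution with at most $16k^3$ conveyors and at most $\OPT_k(\sigma)$
places can be computed in time polynomial in $n$ and $k$ (Theorem
\ref{th-alg}).
\end{enumerate}
Every solution uses at most $n/2$ places. So (1) says that an efficient
controller can guarantee hardly more than an arbitrary one, even in a much
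larger system. By (2), both tractable cases of \cite{GRW13} disappear when the
distribution has to be computed. By (3), a polynomial number of conveyors
compensates for this completely.

In Section \ref{sec-words} we introduce two word models, in which an alphabet
has to be ordered so that given words split into few increasing subsequences.
Section \ref{sec-hard} contains the proof of (1). There the relative delays of
long periodic streams of pallets encode values of variables in a system of
linear equations, and inconsistent values cost additional conveyors. Results (2)
and (3) are shown in Sections \ref{sec-fixed} and \ref{sec-alg}.

\section{Preliminaries}\label{sec-prel}

The main conveyor is a sequence $\sigma=(b_1,\ldots,b_n)$ of {\em bins}, each
labeled with a {\em pallet}. Following \cite{GRW13}, we assume that every pallet
has at least two bins. A {\em subsequence} arises by deleting arbitrary
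elements. A {\em distribution} onto $k$ conveyors is a partition of $\sigma$
into $k$ possibly empty subsequences. A {\em processing} of a distribution
consists of steps $1,\ldots,n$, each of which removes the first remaining bin of
one conveyor. A pallet is {\em open} if some but not all of its bins have been
removed. A processing {\em uses at most $p$ places} if at most $p$ pallets are
open after each step. By $\OPT_k(\sigma)$ we denote the least such $p$ over all
distributions onto $k$ conveyors and all their processings.

\subsection*{The Bin Distribution Problem}

\begin{description}
\item[Name] {\sc Bin distribution}
\item[Instance] A sequence $\sigma$ of labeled bins and positive integers $k$
and $p$.
\item[Question] Is $\OPT_k(\sigma)\le p$?
\end{description}

The problem belongs to NP, and for $k=1$ there is nothing to choose.

\begin{example}
If the labels of $\sigma$ are $[a,b,c,a,b,c]$, then $\OPT_1(\sigma)=3$.
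Putting the two halves onto different conveyors shows that $\OPT_2(\sigma)=1$.
\end{example}

The {\em lifetime} $I_a$ of a pallet $a$ is the interval of steps from the first
to the last removal of one of its bins. The pallets whose lifetimes contain a
given step are all open before this step or all open after it. Hence, if at most
$p$ places are used, {\em every step belongs to at most $p$ lifetimes}.

It is helpful to think of a conveyor as a head that moves over $\sigma$ from
left to right and collects some of the bins. Our constructions force heads to
read distant copies of a long block simultaneously. This idea is familiar from
one-way multihead automata \cite{YR78}.

\section{Word Models}\label{sec-words}

\subsection{Single words}

Let $w$ be a word and let $\prec$ be a linear order of its alphabet. A {\em
chain} is a strictly increasing subsequence. Let $\CH_\prec(w)$ be the minimum
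number of chains into which $w$ can be partitioned. It equals the maximum length
of a non-increasing subsequence. Indeed, the occurrences at which a longest such
subsequence of length $i$ ends form a chain, cf.\ \cite{Mir71}. We define
\[
 \lambda(w)=\min_\prec \CH_\prec(w).
\]

\begin{lemma}\label{le-blow}
Fix $0<\varepsilon<1$. From a nonempty word $w$ in which every letter occurs at
least twice, one can compute in polynomial time a sequence $\sigma$ of
$n\ge|w|$ bins such that the following holds for every $K$. If $\lambda(w)\le K$
then $\OPT_K(\sigma)=1$, and otherwise $\OPT_K(\sigma)>n^{1-\varepsilon}$.
\end{lemma}

\begin{proof}
Let $N=|w|$ and $W=N^{\lceil 3/\varepsilon\rceil}$. For every letter $a$ take
pallets $a^1,\ldots,a^W$, and replace every occurrence of $a$ by the {\em run}
$[a^1,\ldots,a^W]$. Then $n=NW$.

If $w$ is partitioned into $K$ chains, put the runs of each chain onto one
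conveyor. Treat the letters in increasing order. When $a$ is reached, its runs
are at the front of different conveyors. So $a^1,\ldots,a^W$ can be stacked one
after the other on one place.

Conversely, consider a processing with $K$ conveyors and $p$ places, where
$KNp<W$. Call a step {\em critical} if it removes the last bin that some
conveyor has received from some run. At most $KN$ steps are critical. Hence for
every letter $a$ we can choose one of $a^1,\ldots,a^W$ whose lifetime contains
no critical step. Order the letters by the beginnings of these lifetimes, and
partition $w$ according to the conveyors of the bins of the chosen pallets.
Suppose that an occurrence of $a$ precedes an occurrence of $a'$ in the same
part. Then a critical step lies between the removals of the two bins, so the
lifetime chosen for $a$ ends before the lifetime chosen for $a'$ begins. Thus
every part is a chain, and $\lambda(w)\le K$.

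Therefore $K<\lambda(w)\le N$ implies
$\OPT_K(\sigma)>W/N^2=n/N^3\ge n^{1-\varepsilon}$.
\end{proof}

\subsection{Word systems}

A {\em word system} is a list $S=(w_1,\ldots,w_s)$ of nonempty words over a
common alphabet. A word may be listed several times. We define
\[
 \Lambda(S)=\min_\prec\ \sum_{v=1}^s \CH_\prec(w_v).
\]
Concatenating the words does not preserve this value, because one chain can then
serve several words in turn. We show how to prevent this. The following lemma
will be used twice.

\begin{lemma}\label{le-win}
Consider $K$ chains over an ordered alphabet. Suppose that every occurrence in a
chain has a {\em cell number} in $\{0,\ldots,\ell-1\}$, and that these numbers
do not decrease along a chain. Then the alphabet can be partitioned into at most
$\ell$ sets, called {\em windows}, with the following property. For every window
$Y$ there are integer intervals $D_1,\ldots,D_K$ with $\sum_i|D_i|<2K$, such
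that all occurrences of letters of $Y$ in chain $i$ have their cell numbers in
$D_i$.
\end{lemma}

\begin{proof}
Let $f_i(a)$ be the cell number of the last occurrence in chain $i$ of a letter
$\preceq a$, or $0$ if there is none. Put $a$ into the window with number
$\lfloor\sum_i f_i(a)/K\rfloor$. If $a$ and $a'$ are the least and the greatest
letter of a window, take $D_i=[f_i(a),f_i(a')]$. Then $\sum_i(|D_i|-1)<K$.
\end{proof}

\begin{theorem}\label{th-overlay}
Let $S$ be a word system of total length $N$, and let $c=4N$. One can compute in
polynomial time a word $w$, in which every letter occurs at least twice, such
that
\[
 \frac c8\,\Lambda(S)\ \le\ \lambda(w)\ \le\ c\,\Lambda(S).
\]
\end{theorem}

\begin{proof}
Let $q=sc$, let $t_i=i+2qi^2$ for $1\le i\le q$, and let $T=t_q$. A nonzero
difference $t_i-t_j$ determines $i-j$ and $i^2-j^2$, hence $i$ and $j$. That is,
the $t_i$ form a Sidon set, cf.\ \cite{ET41}. Split them into sets
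$T_1,\ldots,T_s$ of size $c$. For $(y,v)\ne(y',v')$, the translates $y+T_v$ and
$y'+T_{v'}$ have at most one common element.

Take $T$ copies $(w^y_1,\ldots,w^y_s)$, $0\le y<T$, of $S$ over disjoint
alphabets. The word $w$ consists of {\em blocks} $0,\ldots,2T-1$. Block $z$ is
the concatenation, in any order, of all $w^y_v$ with $z\in y+T_v$.

For the upper bound, order the letters first by $y$ and then by an order $\prec$
that is optimal for $S$. Fix $v$ and $t\in T_v$. The words $w^y_v$ in the blocks
$y+t$, $0\le y<T$, can together be partitioned into $\CH_\prec(w_v)$ chains.
Summing over $v$ and $t$ gives $\lambda(w)\le c\Lambda(S)$.

For the lower bound, fix an order $\prec$ and a partition of $w$ into
$K=\lambda(w)$ chains. We have $2K\le2cN=c^2/2$. Apply Lemma \ref{le-win} with
the blocks as cells. Fix a window $Y$, and let $g(z)$ be the number of intervals
$D_i$ that contain $z$. The restriction $w^y_v|_Y$ of $w^y_v$ to the letters of
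$Y$ appears in all blocks of $y+T_v$. Therefore
\[
 \CH_\prec(w^y_v|_Y)\le\min\{g(z)\mid z\in y+T_v\}.
\]
For $\theta=1,2,\ldots$ let $X_\theta=\{z\mid g(z)\ge\theta\}$. Then
$\sum_\theta|X_\theta|<2K\le c^2/2$. Any $j\le c$ of our translates cover at
least $jc-\binom j2\ge jc/2$ points. So $X_\theta$ contains fewer than $c$
translates, and thus at most $2|X_\theta|/c$ of them. It follows that
\[
 \sum_{y,v}\CH_\prec(w^y_v|_Y)\ \le\
 \sum_\theta\bigl|\{(y,v)\mid y+T_v\subseteq X_\theta\}\bigr|\ \le\ \frac{4K}c .
\]
The chains for all windows together partition $w^y_v$. There are at most $2T$
windows, so $T\Lambda(S)\le\sum_{y,v}\CH_\prec(w^y_v)\le 8TK/c$.
\end{proof}

\section{Hardness Result}\label{sec-hard}

It remains to show that $\Lambda$ is hard to approximate. We start from the
following theorem.

\begin{theorem}[H{\aa}stad \cite{Has01}]\label{th-has}
Let $0<\eta<1/4$. Given linear equations modulo $2$ with three variables each,
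it is NP-hard to distinguish whether a fraction of at least $1-\eta$, or a
fraction of at most $1/2+\eta$, of the equations can be satisfied simultaneously.
\end{theorem}

We fix $\eta=1/1000$ and speak of {\em yes-instances} and {\em no-instances}.

\subsection{Lists of values}

Take one new variable $x_0$. Replace every equation $x_1+x_2+x_3=b$ by the {\em
group}
\[
 x_1+y+z=0,\qquad x_2+y+z'=0,\qquad x_3+y'+z'=0,\qquad x_0+y'+z=b,
\]
where $y,y',z,z'$ are new variables used only in this group. Let $E$ be the
resulting set of equations, $\mu=|E|$, and $V$ the set of variables. Write
$v(e,j)$ for the $j$-th variable of equation $e$ and $b_e$ for its right-hand
side. Every variable $v$ always occurs at the same position $j\in\{1,2,3\}$. Let
$\deg(v)$ be its number of occurrences, so that $\sum_v\deg(v)=3\mu$. A {\em
solution} of $e$ is a triple of {\em integers} whose sum is $b_e$ modulo $2$.

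We use the product known from parallel repetition \cite{Raz98}, but we need only
an elementary inequality for it. For $\be\in E^r$ and $\bj\in\{1,2,3\}^r$ let
$v(\be,\bj)=(v(e_1,j_1),\ldots,v(e_r,j_r))$. For $\bv\in V^r$ let
$\deg(\bv)=\prod_i\deg(v_i)$. This is the number of pairs $(\be,\bj)$ with
$v(\be,\bj)=\bv$.

A {\em selection} is a set $F\subseteq E^r$ together with a choice, separately
for each $\be\in F$, of solutions of $e_1,\ldots,e_r$. In this way $\be$ gives a
{\em value} in $\ZZ^r$ to each tuple $v(\be,\bj)$. The {\em list} $L_\bv$ is the
set of values given to $\bv$, and
\[
 \COST(F)=\sum_{\bv\in V^r}\deg(\bv)\,|L_\bv| .
\]

\begin{lemma}\label{le-list}
\begin{enumerate}[(1)]
\item For a yes-instance and $r=1$, there is a selection with $F=E$, with
solutions in $\{0,1\}^3$, and of cost at most $3\mu(1+\eta)$.
\item For a no-instance and every $r\ge1$, every selection $F\subseteq E^r$ has
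cost at least $(3\alpha)^r|F|$, where $\alpha=49/48$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Take an optimal assignment and put $x_0=0$. In every group choose
$y,y',z,z'$ so that the first three equations hold. The fourth holds if and only
if the original equation holds. If it fails, change $z$ in the solution of the
fourth equation only. This increases the cost by $2$, and it happens at most
$\eta\mu/4$ times.

(2) First let $r=1$. The {\em excess} of a pair $(e,j)$ is $|L_{v(e,j)}|-1$ if
$e\in F$, and $|L_{v(e,j)}|$ otherwise. All excesses are non-negative, and their
sum is $\COST(F)-3|F|$. We have to show that this sum is at least $|F|/16$. Call
a group {\em clean} if its twelve excesses vanish. In a clean group, the
variables of an equation in $F$ have lists of size one, and those of any other
equation have empty lists. Since consecutive equations share a variable, a clean
group is contained in $F$ or disjoint from $F$.

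If no clean group meets $F$, the sum is at least $|F|/4$. Otherwise
$L_{x_0}\neq\emptyset$, and so all clean groups are contained in $F$. Adding the
four equations of a clean group shows that the unique values satisfy
$x_1+x_2+x_3+x_0=b$ modulo $2$. Now add the value of $x_0$ to the value of every
original variable that has a list of size one. This assignment satisfies the
original equations of all clean groups. Hence at least a quarter of the $\mu/4$
groups are not clean, and the sum is at least $\mu/16\ge|F|/16$.

Now let $r>1$. For $e\in E$, the set $F_e=\{\be'\mid(e,\be')\in F\}$ with the
inherited solutions is a selection in $E^{r-1}$. For $\bv'\in V^{r-1}$ and
$u'\in\ZZ^{r-1}$, let $G(\bv',u')$ be the set of all $e$ such that some
$\be'\in F_e$ gives the value $u'$ to $\bv'$. For each such $e$ fix one such
$\be'$, and take the solution of $e$ that belongs to $(e,\be')$. This makes
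$G(\bv',u')$ a selection in $E$. If it gives a value $u$ to a variable $v$, then
$(u,u')\in L_{(v,\bv')}$. By the case $r=1$ and by induction,
\[
 \COST(F)\ \ge\ \sum_{\bv',u'}\deg(\bv')\cdot3\alpha\,|G(\bv',u')|
 \ =\ 3\alpha\sum_{e\in E}\COST(F_e)\ \ge\ (3\alpha)^r|F| .
\]
\end{proof}

\subsection{The word system of the equations}

We represent solutions by translations of $\ZZ^3$. Let $B=5000$. Define three
linear forms and three sets of size $B^2$, where $i$ and $i'$ range over
$0,\ldots,B-1$:
\[
\begin{array}{lll}
 \varphi_1(\tau)=\tau_1, &\quad& O_{e,1}=\{(0,i,i')\},\\
 \varphi_2(\tau)=\tau_2, && O_{e,2}=\{(i,0,i')\},\\
 \varphi_3(\tau)=\tau_1+\tau_2+2\tau_3, && O_{e,3}=\{(b_e+i,\,-i-2i',\,i')\}.
\end{array}
\]
For every $\tau\in\ZZ^3$ the form $\varphi_j$ is constant on $\tau+O_{e,j}$. The
three constants
\[
 (\tau_1,\ \tau_2,\ \tau_1+\tau_2+2\tau_3+b_e)
\]
are a solution of $e$, which we call the solution {\em encoded} by $\tau$. Every
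solution in $\{0,1\}^3$ is encoded by some $\tau\in\{0,1\}^2\times\{-1,0\}$.

For $\be\in E^r$ and $\bj\in\{1,2,3\}^r$ let
$O_{\be,\bj}=\prod_iO_{e_i,j_i}\subseteq\ZZ^{3r}$, and let
$\varphi_\bj:\ZZ^{3r}\to\ZZ^r$ apply $\varphi_{j_i}$ to the $i$-th triple of
coordinates. Put
\[
 U=(3\mu B^2)^r,\qquad M=2^{r+1}U,\qquad H=36Br .
\]
The word system $S_r$ is defined as follows, where all intervals consist of
integers.
\begin{enumerate}[(1)]
\item The {\em letters} are the triples $(\be,\bx,\rho)$ with $\be\in E^r$,
$\bx\in[0,H)^{3r}$, and $\rho\in[0,M)$.
\item The {\em cells} are the pairs $(\bz,\rho)$ with $\bz\in[-3B,H+3B)^{3r}$
and $\rho\in[0,M)$. They are numbered lexicographically, with $\rho$ as the
least significant coordinate. Their number is
$\ell=(H+6B)^{3r}M\le2H^{3r}M$.
\item For every $\bv\in V^r$ there is a word $w_\bv$, which is divided into
these cells. For every $\bj$, the letter $(\be,\bx,\rho)$ occurs in
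$w_{v(\be,\bj)}$ once in each cell $(\bz,\rho)$ with
$\bz\in\bx+O_{\be,\bj}$. Inside a cell, the letters are sorted by a fixed order
of $E^r$, with ties broken arbitrarily.
\item The system $S_r$ lists $w_\bv$ exactly $\deg(\bv)$ times.
\end{enumerate}
It can be computed in time $(\mu r)^{\bigo(r)}$.

\begin{lemma}\label{le-yes}
We always have $\Lambda(S_r)\le2^rU$. For a yes-instance,
$\Lambda(S_r)\le(1+\eta)^{2r}U$.
\end{lemma}

\begin{proof}
Choose any vectors $\tau_e\in\ZZ^3$ for $e\in E$, and put
$\tau_\be=(\tau_{e_1},\ldots,\tau_{e_r})$. Let $C_v$ be the union of the sets
$\tau_e+O_{e,j}$ with $v(e,j)=v$. Order the letters $(\be,\bx,\rho)$
lexicographically by $(\bx-\tau_\be,\rho,\be)$.

The {\em offset} of an occurrence of $(\be,\bx,\rho)$ in the cell $(\bz,\rho)$
of $w_\bv$ is $\bz-(\bx-\tau_\be)$. It lies in $\prod_iC_{v_i}$. Along the
occurrences with a fixed offset, $(\bz,\rho,\be)$ increases strictly, and hence
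so does $(\bx-\tau_\be,\rho,\be)$. These occurrences form a chain, which gives
\[
 \Lambda(S_r)\le\Bigl(\sum_{v\in V}\deg(v)\,|C_v|\Bigr)^r .
\]
If all $\tau_e$ are $0$, then $|C_v|\le2B^2$, and the first claim follows.

For a yes-instance, let the vectors $\tau_e\in\{0,1\}^2\times\{-1,0\}$ encode
the solutions of Lemma \ref{le-list}(1). If $v$ has position $j$, then $C_v$
lies in $|L_v|$ level sets of $\varphi_j$. A point of a level set is determined
by its coordinates $2,3$ if $j=1$, and by its coordinates $1,3$ otherwise. On
$C_v$ each of these coordinates takes at most $B+2$ values. Thus
$|C_v|\le(B+2)^2|L_v|\le(1+\eta)B^2|L_v|$, and the second claim follows.
\end{proof}

For the converse we have to deal with arbitrary orders, which need not come from
translations.

\begin{lemma}\label{le-no}
For a no-instance, $\Lambda(S_r)\ge\alpha^{r/4}\,U/3$.
\end{lemma}

\begin{proof}
Fix an optimal order, and partition every copy of $w_\bv$ into
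$K_\bv=\CH_\prec(w_\bv)$ chains. Write
$\Lambda(S_r)=\sum_\bv\deg(\bv)K_\bv=RU$. Then
\[
 \sum_\be\sum_\bj K_{v(\be,\bj)}=R\,\mu^r\,3^rB^{2r}.
\]
Call $\be$, and all letters $(\be,\bx,\rho)$, {\em light} if
$\sum_\bj K_{v(\be,\bj)}\le2R\cdot3^rB^{2r}$. At least half of all $\be$ are
light. So there are at least $\mu^rH^{3r}M/2\ge\mu^r\ell/4$ light letters.

Apply Lemma \ref{le-win} to all $RU$ chains. Some window $Y$ contains at least
$\mu^r/4$ light letters. Let $X_{\bv,\rho}$ be the set of all $\bz$ such that a
letter of $Y$ occurs in the cell $(\bz,\rho)$ of $w_\bv$. Then
\begin{equation}\label{eq-size}
 \sum_\rho\sum_\bv\deg(\bv)\,|X_{\bv,\rho}|<2RU
 \qquad\mbox{and}\qquad |X_{\bv,\rho}|\le K_\bv .
\end{equation}
For the second inequality note that $2RU\le M$ by Lemma \ref{le-yes}. So each
interval $D_i$ contains at most one cell with last coordinate $\rho$.

We claim that for a light $\be$ and any $\rho$, the window contains at most
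$8R^3$ letters $(\be,\bx,\rho)$. Partition $\{1,2,3\}^r$ into $3^{r-1}$ triples
$\{\bj,\bj+1,\bj+2\}$, where the addition is modulo $3$ in every coordinate. For
one triple, the three numbers $K_{v(\be,\bj)}$ have sum at most $6RB^{2r}$. The
sets $\bx+O_{\be,\bj}$ have size $B^{2r}$, they lie in $X_{v(\be,\bj),\rho}$,
and they are disjoint for different values of $\varphi_\bj(\bx)$. By
(\ref{eq-size}), $\varphi_\bj(\bx)$ takes at most $K_{v(\be,\bj)}/B^{2r}$
values. Since $\varphi_1,\varphi_2,\varphi_3$ are linearly independent, the
three values for a triple determine $\bx$. Three non-negative numbers with sum
at most $6R$ have product at most $8R^3$, which proves the claim.

Let $F_\rho$ be the set of light $\be$ for which $Y$ contains a letter
$(\be,\bx,\rho)$. By the claim,
\[
 \sum_\rho|F_\rho|\ge\frac{\mu^r}{32R^3}.
\]
For each $\be\in F_\rho$ choose one such letter. The $r$ triples of $\bx$ encode
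solutions of $e_1,\ldots,e_r$, so $F_\rho$ becomes a selection. A tuple $\bv$
determines its positions $\bj$. Every value in its list is taken by
$\varphi_\bj$ on at least $B^{2r}$ points of $X_{\bv,\rho}$. Now
(\ref{eq-size}) and Lemma \ref{le-list}(2) yield
\[
 2RU\ >\ B^{2r}\sum_\rho\COST(F_\rho)\ \ge\
 \frac{(3\alpha B^2)^r\mu^r}{32R^3}\ =\ \frac{\alpha^rU}{32R^3}.
\]
Hence $R^4>\alpha^r/64$ and $R\ge\alpha^{r/4}/3$.
\end{proof}

\begin{theorem}\label{th-main}
Fix $0<\varepsilon<1$. Given a sequence $\sigma$ of $n$ bins and an integer $k$,
consider the problem to distinguish
\[
 \OPT_k(\sigma)=1\qquad\mbox{from}\qquad\OPT_{Ck}(\sigma)>n^{1-\varepsilon}.
\]
\begin{enumerate}[(1)]
\item For every constant integer $C\ge1$, this problem is NP-hard.
\item For $C=\lfloor2^{(\log n)^{1-\varepsilon}}\rfloor$, it cannot be solved in
polynomial time unless
${\rm NP}\subseteq{\rm DTIME}\bigl(2^{(\log n)^{\bigo(1)}}\bigr)$.
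\end{enumerate}
\end{theorem}

\begin{proof}
From an instance of Theorem \ref{th-has} compute $S_r$, then the word $w$ and
the number $c$ of Theorem \ref{th-overlay}, and then the sequence $\sigma$ of
Lemma \ref{le-blow}. This takes time $(\mu r)^{\bigo(r)}$. Put
$k=c\lfloor(1+\eta)^{2r}U\rfloor$. For a yes-instance, Lemma \ref{le-yes} gives
$\lambda(w)\le k$ and thus $\OPT_k(\sigma)=1$. For a no-instance, Lemma
\ref{le-no} and $(1+\eta)^{16}\le\alpha$ give
\[
 \lambda(w)\ \ge\ \frac{c\,\alpha^{r/4}U}{24}\ \ge\ \frac{\alpha^{r/8}}{24}\,k .
\]
So $\OPT_{Ck}(\sigma)>n^{1-\varepsilon}$ whenever $24C<\alpha^{r/8}$. For (1) a
constant $r$ suffices. For (2) take $r=\lceil\log\mu\rceil^t$ with a constant
integer $t>1/\varepsilon$. The reduction then runs in quasi-polynomial time, and
$\log n=\bigo(r^{1+1/t})$. Hence $\log C=o(r)$, and the condition holds for all
large $\mu$.
\end{proof}

\begin{corollary}
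Unless ${\rm P}={\rm NP}$, the minimum number of parallel queues needed to sort
a sequence of labeled items into groups, with a free order of the groups, cannot
be approximated within any constant factor in polynomial time.
\end{corollary}

\section{Bounded Distribution Systems}\label{sec-fixed}

In this section $k$ is fixed. Both reductions start from {\sc planar monotone
3-SAT}, which is NP-complete by de Berg and Khosravi \cite{BK12}. An instance is
a formula with at most three literals per clause, together with a crossing-free
drawing of the following form. The variables are disjoint horizontal intervals
on level $0$. A clause is a horizontal segment that is joined to its variables
by vertical {\em legs}. It either has only negated literals and a positive
level, or only unnegated literals and a negative level.

By doubling legs and stretching the drawing we may assume the following. Every
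clause has three legs, at coordinates $\xi_1<\xi_2<\xi_3$, and its segment is
$[\xi_1,\xi_3]$. The coordinates of the legs are distinct multiples of $10$, the
ends of the variable intervals are $5$ modulo $10$, and the levels of the
clauses are multiples of $3$. All these numbers are polynomially bounded.

A leg at coordinate $\xi$ is replaced by one interval $[\xi-1,\xi+1]$ on each
level strictly between $0$ and the level of its clause. A clause will be
replaced by a few intervals inside $[\xi_1-1,\xi_3+1]$, on its own level and the
next one away from $0$. Since the drawing has no crossings, intervals of
different clauses or their legs are disjoint if their levels differ by at most
one. An interval on level $s$ will be assigned to {\em round} $s$, and is then
called {\em true}, or to round $s-1$, and is then called {\em false}. We
describe only the clauses on positive levels. The others are mirror images,
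where level $s$ becomes level $-s$ and round $t$ becomes round $-t-1$. This
exchanges true and false.

\subsection{Four or more conveyors}

\begin{lemma}\label{le-four}
Deciding $\lambda(w)\le4$ is NP-hard for words in which every letter occurs at
least twice.
\end{lemma}

\begin{proof}
A clause on level $s>0$ is replaced by the intervals
\[
 a_1=[\xi_1-1,\xi_1+5],\quad d=[\xi_1+3,\xi_1+4],\quad
 a_2=[\xi_2-1,\xi_2+1],\quad a_3=[\xi_3-1,\xi_3+1]
\]
on level $s$, and $v=[\xi_2+2,\xi_3+1]$ on level $s+1$.

The word $w$ is a concatenation of {\em rows} in increasing order. Inside a row,
the occurrences are sorted by their coordinates, with ties broken arbitrarily.
Every interval $[\beta,\gamma]$ on a level $s$ is a letter. It occurs at
coordinate $\beta$ in row $s$, and at coordinate $\gamma$ in the rows $s-1$ and
$s+1$. The clause above has one more letter $f$, which occurs at $\xi_1+2$ in
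row $s$ and at $\xi_2+3$ in row $s+1$. Let all these occurrences lie in the rows
$-h,\ldots,h$. For $-h-2\le t\le h+2$ we add a {\em marker} letter $Z_t$, which
occurs at the beginning of each of the rows $t-1,\ldots,t+2$. We call them the
rows of round $t$. The markers at the beginning of a row are sorted by $t$.

Two letters other than markers {\em cross} if they appear in opposite orders in
two rows. A {\em schedule} assigns to every such letter a round whose rows
contain all its occurrences, so that crossing letters get different rounds. We
first show that $\lambda(w)\le4$ if and only if a schedule exists.

Suppose that under $\prec$ no non-increasing subsequence has length five. The
first occurrence of $Z_t$ precedes the four occurrences of $Z_{t+1}$, so
$Z_t\prec Z_{t+1}$. Every other letter $u$ follows four occurrences of the first
marker and precedes four occurrences of the last one. So
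$Z_t\prec u\prec Z_{t+1}$ for some $t$, and we assign round $t$ to $u$. An
occurrence of $u$ can neither precede all occurrences of $Z_t$ nor follow all
occurrences of $Z_{t+1}$. Hence its row $i$ is a row of round $t$. It has
$i-t+1$ occurrences of $Z_{t+1}$ on its left and $t+2-i$ occurrences of $Z_t$ on
its right, which are three together. Therefore the letters of round $t$ appear
in increasing order in every row, and no two of them cross.

Conversely, take a schedule. The letters of one round have a linear order that
agrees with all rows. It can be built row by row, because the letters of row $i$
that have been ordered before all occur in row $i-1$, and in the same order.
Place the letters of round $t$ in this order between $Z_t$ and $Z_{t+1}$. For
$j\in\{-1,0,1,2\}$ collect, for all $t$, the occurrences in row $t+j$ of $Z_t$
and of the letters of round $t$. This partitions $w$ into four chains.

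It remains to show that a schedule exists if and only if the formula is
satisfiable. An interval on level $s$ can get round $s-1$ or $s$, and $f$ can
get round $s-1$, $s$, or $s+1$. Two intervals on the same level cross if and
only if they are nested. Two intervals on consecutive levels cross if and only
if they overlap. Such a crossing says that if the interval on the smaller level
is true, then so is the other one. The crossing pairs are thus the consecutive
intervals on the way from a variable along a leg to $a_i$, and the pairs
\[
 \{a_1,d\},\quad\{a_3,v\},\quad\{f,d\},\quad\{f,a_2\},\quad\{f,v\}.
\]
If all variables of the clause are true, then $a_1,a_2,a_3$ are true. Then
$d,a_2,v$ get the rounds $s-1,s,s+1$, and no round is left for $f$. So every
schedule gives a satisfying assignment. Given a satisfying assignment, choose a
leg $i$ whose variable is false. Make its intervals and $a_i$ false, and make
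the other two legs and their intervals $a_j$ true. Then complete the schedule as
follows.
\[
\begin{array}{|c||c|c|c|}
\hline
 i & d & v & f\\
\hline
 1 & s & s+1 & s-1\\
 2 & s-1 & s+1 & s\\
 3 & s-1 & s & s+1\\
\hline
\end{array}
\]
\end{proof}

\begin{theorem}\label{th-four}
For every fixed $k\ge4$ and $0<\varepsilon<1$, it is NP-hard to distinguish
$\OPT_k(\sigma)=1$ from $\OPT_k(\sigma)>n^{1-\varepsilon}$.
\end{theorem}

\begin{proof}
By Lemma \ref{le-blow} it suffices to extend Lemma \ref{le-four} from $k$ to
$k+1$. Let $w'=AwA^k$ with a new letter $A$. If $A$ is the greatest letter, then
$\CH_\prec(w')=1+\max\{k,\CH_\prec(w)\}$. If $A\prec u$ for some letter $u$,
then $uuA^k$ is a non-increasing subsequence of length $k+2$. Hence
$\lambda(w')\le k+1$ if and only if $\lambda(w)\le k$.
\end{proof}

\begin{remark}\label{re-five}
Repeating every occurrence in a word $j$ times multiplies $\lambda$ by $j$. So
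for every fixed $j\ge1$ it is NP-hard to distinguish $\OPT_{4j}(\sigma)=1$ from
$\OPT_{5j-1}(\sigma)>n^{1-\varepsilon}$.
\end{remark}

\subsection{Two or more conveyors}

\begin{theorem}\label{th-two}
For every fixed $k\ge2$, {\sc Bin distribution} is NP-complete for $p=3$.
\end{theorem}

\begin{proof}
This time a clause on level $s>0$ is replaced by
\[
 a_1=[\xi_1-1,\xi_1+4],\quad a_2=[\xi_1+2,\xi_2+1],\quad a_3=[\xi_3-1,\xi_3+1]
\]
on level $s$, and by $v=[\xi_1+2,\xi_2+4]$ and $v'=[\xi_2+2,\xi_3+1]$ on level
$s+1$. On two consecutive levels together, no coordinate lies in more than three
intervals.

A {\em checkpoint} $(t,\xi)$ {\em involves} the intervals on the levels $t$ and
$t+1$ that contain $\xi$. It is {\em satisfied} if not all of them are assigned
to round $t$. The clause has the checkpoints $(t,\xi_i)$ for $0\le t<s$ and
$i=1,2,3$, which pass the value true from a variable along its leg to $a_i$. It
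has three more checkpoints.
\begin{itemize}
\item $(s,\xi_1+3)$ says that $v$ is true if $a_1$ and $a_2$ are true.
\item $(s,\xi_3)$ says that $v'$ is true if $a_3$ is true.
\item $(s+1,\xi_2+3)$ says that $v$ and $v'$ are not both true.
\end{itemize}
Each checkpoint involves two or three intervals, and all checkpoints can be
satisfied together if and only if the formula is satisfiable.

The sequence $\sigma$ again consists of rows that are sorted by coordinates. An
interval $[\beta,\gamma]$ on level $s$ becomes a pallet with one bin at $\beta$
in row $s$ and one bin at $\gamma$ in row $s+k-2$. Let these bins lie in the
rows $-h,\ldots,h$. For $|t|\le h+k$ add two {\em boundary checkpoints}
$(t,-\infty)$ and $(t,\infty)$. Let $D$ be the number of all checkpoints and
$W=6k^2D+1$. Every checkpoint $(t,\xi)$ gets $W$ pallets of its own. A run with
one bin for each of them, always in the same order, is placed at $\xi$ in each
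of the rows $t,\ldots,t+k-1$. Finally, a checkpoint has {\em guards}. A guard is
a pallet with one bin directly before the first run and one bin directly after
the last run. A boundary checkpoint has two guards. Any other checkpoint has
$3-j$ guards, where $j$ is the number of intervals involved.

Suppose that the formula is satisfiable, and assign rounds accordingly. In round
$t$, conveyor $i\in\{0,\ldots,k-1\}$ takes those bins of row $t+i$ that belong
to intervals of round $t$ or to checkpoints $(t,\xi)$ and their guards. Process
the rounds one after the other, each by increasing coordinate. At a checkpoint,
open its guards, stack its $W$ pallets one by one, and close the guards. At most
$(j-1)+(3-j)+1=3$ pallets are open there, and at a boundary checkpoint at most
$2+1$. Between checkpoints at most three intervals are open.

Conversely, consider a processing with three places. At most $2k^2D$ steps
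remove the first or the last bin that some conveyor has received from some run.
So every checkpoint has one of its $W$ pallets whose lifetime avoids these
steps. The {\em moment} of the checkpoint is the time just after this pallet has
been opened. At this moment, each of its $k$ bins belongs to a conveyor that has
begun but not finished the respective run. Thus there is exactly one conveyor in
each of the $k$ runs. A bin outside these runs has been removed if and only if
it lies to the left of the run of its conveyor. In particular, the guards of the
checkpoint are open.

Conveyors only move to the right. If one checkpoint precedes another one
lexicographically, then its first run lies to the left of all runs of the other.
So the moments occur in lexicographic order. From $(t,\xi)$ to the next
checkpoint $(t,\xi')$ no conveyor can go to an earlier row, so all stay in their
rows. From $(t,\infty)$ to $(t+1,-\infty)$ each has to advance by at least one
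row, so each advances by exactly one. We can therefore number the conveyors such
that conveyor $i$ is in row $t+i$ at every checkpoint $(t,\xi)$.

It follows that a bin of an interval, if it lies in row $t+i$ and on conveyor
$i$, is removed between the moments of $(t,-\infty)$ and $(t,\infty)$. At a
boundary checkpoint all three places are taken, so both bins of an interval are
removed in the same round $t$. If the interval is on level $s$, then $t\le s$
and $s+k-2\le t+k-1$, that is, $t\in\{s-1,s\}$. Assign the interval to round
$t$. It is open at the moment of every checkpoint $(t,\xi)$ that involves it. At
this moment only $3-1-(3-j)=j-1$ places are left for the $j$ intervals involved.
So all checkpoints of the clauses are satisfied.
\end{proof}

\section{Enlarged Distribution Systems}\label{sec-alg}

We now show that polynomially many conveyors suffice to reach the optimal number
of places. The algorithm chooses an interval for every pallet and derives the
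distribution from these intervals. Given integer intervals $J_a$ for the pallets
$a$, a {\em descent} is a subsequence of $\sigma$ in which the interval of each
bin's pallet lies entirely to the left of that of the preceding bin.

\begin{lemma}\label{le-int}
If no point lies in more than $p$ intervals and no descent has more than $K$
bins, then a distribution onto $K$ conveyors and a processing with at most $p$
places can be computed in polynomial time.
\end{lemma}

\begin{proof}
Put a bin onto conveyor $i$ if a longest descent ending in it has $i$ bins. Then
no two bins on one conveyor form a descent. The {\em stamp} of a bin is the
largest left endpoint among the intervals of this bin and of the bins before it
on its conveyor. The stamp lies in the interval of the bin, and the stamps do
not decrease along a conveyor. Always remove a front bin with the least stamp.
After the removal of a bin with stamp $z$, every open pallet has a bin with
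stamp at most $z$ and a bin with stamp at least $z$. So its interval contains
$z$.
\end{proof}

Number the pallets $1,\ldots,m$ in the order of their leftmost bins in $\sigma$,
and let $\ell=4k^2$. The linear program ${\rm LP}(p)$ has variables
$u_{a,z}\in[0,1]$ for $a,z\in\{1,\ldots,m\}$, which stand for $z\in J_a$, and
the following constraints.
\begin{description}
\item[(lp-1)] $u_{a,1}\le\cdots\le u_{a,a}=1\ge\cdots\ge u_{a,m}$ for every $a$.
\item[(lp-2)] $\sum_a u_{a,z}\le kp$ for every $z$.
\item[(lp-3)] $\sum_{j=1}^{\ell-1}(u_{a_j,a_{j+1}}+u_{a_{j+1},a_j})\ge2k^2$ for
every subsequence of $\sigma$ with pallets $a_1>\cdots>a_\ell$.
\end{description}

\begin{lemma}\label{le-lp}
If $\OPT_k(\sigma)\le p$, then ${\rm LP}(p)$ is feasible.
\end{lemma}

\begin{proof}
Fix a solution with $k$ conveyors and at most $p$ places. The {\em class} of a
pallet $a$ is the conveyor of its leftmost bin, and $\theta_a\in I_a$ is the
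step that removes this bin. Within a class, $\theta_a$ increases with $a$. Let
$t_{i,z}$ be the largest $\theta_a$ over the pallets $a\le z$ of class $i$, or
$0$ if there is none. For $a$ of class $i$, put $u_{a,z}=1$ if $t_{i,z}\in I_a$,
and $u_{a,z}=0$ otherwise. Since $t_{i,a}=\theta_a$ and $t_{i,z}$ does not
decrease with $z$, (lp-1) holds. Every class contributes at most $p$ to (lp-2).

For (lp-3), call an index $j$ {\em isolated} if $u_{a_j,a_{j'}}=0$ for all
indices $j'$ with $|j-j'|=1$. The sum is at least the number of indices that are
not isolated. So it suffices to show that at most $2k^2$ indices are isolated.
Otherwise three isolated indices agree both in the class $i$ of the pallet and
in the conveyor of the bin in the subsequence. Two of them satisfy $j'\ge j+2$.
Put $z=a_{j+1}$, so that $a_{j'}<a_{j'-1}\le z<a_j$. By isolation and (lp-1),
the step $t_{i,z}$ lies in neither of the lifetimes of $a_j$ and $a_{j'}$. Since
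$\theta_{a_{j'}}\le t_{i,z}<\theta_{a_j}$, pallet $a_{j'}$ is completed before
$a_j$ is opened. But a bin of $a_j$ precedes a bin of $a_{j'}$ on one conveyor,
a contradiction.
\end{proof}

\begin{theorem}\label{th-alg}
Given $\sigma$ and positive integers $k$ and $d$, one can compute in time
polynomial in $n$, $k$, and $d$ a distribution onto at most
$4k^2\lceil4k/d\rceil$ conveyors, together with a processing that uses at most
$d\cdot\OPT_k(\sigma)$ places. In particular, $16k^3$ conveyors suffice for
$\OPT_k(\sigma)$ places, and $4k^2$ conveyors suffice for
$4k\cdot\OPT_k(\sigma)$ places.
\end{theorem}

\begin{proof}
A violated constraint (lp-3) can be found by computing a shortest path with
$\ell-1$ arcs in an acyclic digraph on the bins. So ${\rm LP}(p)$ can be solved
in polynomial time by the ellipsoid method \cite{GLS88}. Find the least positive
integer $p$ for which it is feasible, and a solution $u$. By Lemma \ref{le-lp},
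$p\le\OPT_k(\sigma)$.

Put $J_a=\{z\mid u_{a,z}\ge1/4\}$. By (lp-1) this is an interval containing $a$,
and by (lp-2) no point lies in more than $4kp$ intervals. In a descent with
$\ell$ bins the pallets would decrease, and each of the $2(\ell-1)$ terms in
(lp-3) would be less than $1/4$. Their sum would be less than $2k^2$. Hence
every descent has fewer than $4k^2$ bins.

Color the intervals greedily from left to right with $4kp$ colors, so that
intersecting intervals get different colors. Divide the colors into
$\lceil4k/d\rceil$ sets of at most $dp$ colors. Apply Lemma \ref{le-int} to the
pallets of each set, with $4k^2$ conveyors of its own, and process the sets one
after the other.
\end{proof}

\section{Conclusions and Outlook}

We have shown that computing the distribution is much harder than processing a
given one. It is NP-hard for every fixed $k\ge2$, and for every fixed $k\ge4$
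the number of places is NP-hard to approximate within $n^{1-\varepsilon}$. If
$k$ is part of the input, this remains true with any constant multiple of the
$k$ conveyors, whereas $16k^3$ conveyors allow us to match the optimum in
polynomial time.

Our bounds do not determine the exact number of conveyors that an efficient
controller needs. The hardness result excludes a factor of
$2^{(\log n)^{1-\varepsilon}}$ under its complexity assumption, while the
algorithm uses a factor of $16k^2$. Is a factor $k^\delta$ necessary for some
$\delta>0$? For fixed $k$, Remark \ref{re-five} excludes only factors below
$5/4$, and we do not know whether some constant factor suffices. We also do not
know whether $\OPT_3$ can be approximated within a constant factor.

Real buffer conveyors have finite length. All our hardness results carry over if
this length is part of the input, since it can be set to $n$. It remains open
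whether Theorem \ref{th-alg} has an analogue that also approximates the required
length.

\end{document}
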